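# Diminishing returns of confirmed social ties: a threshold at belief one half

Claude

*Autonomous unpublished manuscript*

**Abstract** Belief-maximization selection asks a user to confirm the ties whose labels would most strengthen the beliefs of a binary factor graph model. We ask how confident an attractive model must be for confirmations to have diminishing returns, when its attributes may point either way. For loopy belief propagation resumed from a fixed point, the threshold is one half. If all beliefs are at least 1/2, the gain is monotone and submodular on every graph and after any number of rounds. Greedy selection then achieves the ratio 1−1/e, which is optimal unless P = NP when the number of rounds is part of the input. If beliefs are only at least 1/2−δ, for any fixed δ > 0, the gain at convergence is NP-hard to approximate within $n^{1-\varepsilon}$ on $n$ ties. The main tool is a Griffiths–Hurst–Sherman inequality that assumes nonnegative means instead of nonnegative fields. We prove it for graphs whose blocks are cycles or uniformly coupled cliques, where it also gives submodularity under exact inference. For exact inference on general graphs we prove hardness below one half, and leave the other side open.

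**Keywords** Social ties · Factor graph model · Active learning · Belief propagation · Submodularity · Correlation inequality

## 1 Introduction

Zhuang et al. (2012) infer the types of social ties with a factor graph model, PLP-FGM, whose variables are the ties. Their Belief-Maximization Selection (BMS) strategy decides which ties a user should label. It divides the ties according to the label that their current belief favors, and greedily increases the total belief on one side at a time. Its analysis follows a new label across a single factor. Loopy belief propagation (LBP), however, carries the label through the whole network.

The known guarantee for network-wide effects has a different hypothesis. In an attractive model whose fields are all nonnegative, influence is submodular (Lynn and Lee 2018; Bresler et al. 2019). This follows from the inequality of Griffiths, Hurst and Sherman (1970), called GHS below. But the fields of PLP-FGM come from attributes, and correlation factors are useful precisely when they overrule an attribute. The split made by BMS therefore suggests a question: *can a condition on the beliefs replace the condition on the fields, and how strong must it be?*

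**Motivating examples** Join a tie $c$ to three leaves. Let each leaf be positive with probability 3/4 if $c$ is positive and 1/2 otherwise. Confirming a leaf multiplies the odds of $c$ by 3/2.

If the belief of $c$ starts at 1/2, two confirmations move it to 3/5 and then 9/13, so the second gain is smaller. If it starts at 4/13, they move it to 2/5 and then 1/2, so the second gain is larger. The belief of the third leaf is an increasing affine function of these numbers. In both cases the field of $c$ is negative and all leaves lean positive. Only the belief of the relaying tie separates the two cases.

**Results** All models below are binary and attractive, with fields of arbitrary sign. LBP is resumed from a given fixed point.

- *One half suffices.* If all beliefs are at least 1/2, the LBP gain is monotone and submodular on every graph (Theorem 2). For arbitrary beliefs, confining propagation to each side gives a submodular objective that covers both sides at once (Corollary 1).
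- *Nothing less suffices.* With beliefs at least 1/2−δ, the LBP gain after $n^3$ rounds, or at convergence, is NP-hard to approximate within $n^{1-\varepsilon}$. At 1/2, the ratio 1−1/e is optimal unless P = NP, already for logarithmically many rounds (Theorem 3).
- *Means can replace fields in GHS.* This holds when every block of the coupling graph is a cycle or a uniformly coupled clique (Theorem 1). On general graphs, the exact gain is NP-hard to approximate within $n^{1/2-\varepsilon}$ when marginals are at least 1/2−δ (Theorem 4).

**Organization** Section 2 sets up the problem. Section 3 proves the correlation inequality, and Section 4 applies it to selection. Section 5 proves hardness. Section 6 reviews earlier work and Section 7 concludes.

## 2 Overview

### 2.1 Problem formulation

Let $V$ be a set of $n$ unlabeled ties with labels $\sigma_v\in\{-1,+1\}$.

**Definition 1 Attractive tie model:** Given groups $F\subseteq V$ with $|F|\ge2$, couplings $J_F>0$ and real fields $h_v$, the model is

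$$\mu(\sigma)\propto\exp\Big\{\sum_v h_v\sigma_v+\sum_F J_F\sum_{\{u,v\}\subseteq F}\sigma_u\sigma_v\Big\}.\tag{1}$$

Its *coupling graph* joins two ties that share a group. The coupling of an edge is the sum of $J_F$ over the groups containing it.

Attributes and known labels are absorbed into the fields. Groups of size two give the *pairwise* models, which include every attractive binary PLP-FGM. A larger group can represent, for example, all ties with the same candidate advisor.

We write $m_v=\mathbb E\sigma_v$. By the FKG inequality (Fortuin et al. 1971), increasing functions are nonnegatively correlated under (1). In particular, every mean is nondecreasing in every field.

LBP keeps a log-odds message $u_{F\to v}$ for each $v\in F$. One parallel round first computes

$$x_{w\to F}=2h_w+\sum_{F'\ni w,\;F'\ne F}u_{F'\to w}.$$

It then sets $u_{F\to v}$ to the log-odds of $\sigma_v$ in the model consisting of $F$ alone, with field $0$ at $v$ and $x_{w\to F}/2$ at each other member $w$. The *belief* of $v$ is the probability with log-odds $2h_v+\sum_{F\ni v}u_{F\to v}$. Unlike the score of Zhuang et al., it includes the tie's own attribute.

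**Definition 2 Gain:** Fix an LBP fixed point with beliefs $p_v$. To *select* $A\subseteq V$, set $h_a=+\infty$ for $a\in A$ and resume LBP from this fixed point. Let $p_v^t(A)$ be the belief after $t$ rounds. The LBP gain and the exact gain are

$$Q^t(A)=\sum_v\big(p_v^t(A)-p_v\big),\qquad Q(A)=\sum_v\big(\mu(\sigma_v=1\mid\sigma_A\equiv1)-\mu(\sigma_v=1)\big).$$

The update is monotone and the messages are bounded. The messages therefore increase with $t$ and converge, which defines $Q^\infty$.

**Problem 1 Belief maximization.** Given a budget $b$, maximize the gain over $|A|\le b$.

A set function $f$ is *submodular* if $f(A\cup\{x\})-f(A)\ge f(B\cup\{x\})-f(B)$ whenever $A\subseteq B$ and $x\notin B$. If $f$ is also monotone and $f(\emptyset)=0$, then $b$ greedy steps attain at least 1−1/e of the optimum (Nemhauser et al. 1978).

### 2.2 Our approach

Write $\kappa(X,Y,Z)=\mathbb E[(X-\mathbb EX)(Y-\mathbb EY)(Z-\mathbb EZ)]$. Then

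$$\frac{\partial^2m_i}{\partial h_j\,\partial h_k}=\kappa(\sigma_i,\sigma_j,\sigma_k).\tag{2}$$

GHS states that (2) is nonpositive when all couplings and fields are nonnegative. We derive the same sign from nonnegative means, first inside one block and then across blocks. LBP is exact inference on a tree of groups whose marginals are the fixed-point beliefs, so the inequality transfers to LBP on any graph. Below one half, a slight convexity turns four ties into an arbitrarily sensitive threshold gate, which gives the hardness.

## 3 A GHS inequality under nonnegative means

A *block* of a graph is a maximal 2-connected subgraph or a bridge.

**Theorem 1** *Suppose that each block of the coupling graph is a cycle, or a complete graph whose edges have equal couplings. If $m_v\ge0$ for all $v$, then*

$$\kappa(\sigma_i,\sigma_j,\sigma_k)\le0\quad\text{for all } i,j,k.$$

*Moreover, $A\mapsto\mu(\sigma_i=1\mid\sigma_A\equiv1)$ is monotone and submodular for every $i$.*

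We need three lemmas. For $|\alpha|<1$ let $\phi_\alpha(x)=(x+\alpha)/(1+\alpha x)$, so that $\phi_{\tanh d}(\tanh y)=\tanh(y+d)$.

**Lemma 1** *Let $X$ be a random variable in $[-1,1]$. If $\alpha,\beta\in[0,1)$, there is $c>0$ with*

$$\kappa\big(X,\phi_\alpha(X),\phi_\beta(X)\big)\le c\,\kappa(X,X,X).$$

*If $\alpha,\beta\in(-1,0]$, the reverse inequality holds for some $c>0$.*

*Proof* Let $\bar x=\mathbb EX$ and $\xi=X-\bar x$. Let $P$ project $L^2$ onto the functions of mean zero, and define $Yf=P(\xi f)$ on that subspace. The operator $Y$ is self-adjoint, with spectrum in $I=[-1-\bar x,\,1-\bar x]$.

Put $a=\alpha/(1+\alpha\bar x)$. It has the sign of $\alpha$, and $1+ay>0$ on $I$. The function $\phi_\alpha(X)-\phi_\alpha(\bar x)$ is a positive multiple of $U=\xi/(1+a\xi)$. Also

$$(1+aY)PU=P\big[(1+a\xi)(U-\mathbb EU)\big]=(1-a\,\mathbb EU)\,\xi,$$

and $1-a\,\mathbb EU=\mathbb E[1/(1+a\xi)]>0$. Hence $P\phi_\alpha(X)$ is a positive multiple of $(1+aY)^{-1}\xi$.

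Define $a'$ from $\beta$ in the same way. For some $c>0$,

$$\kappa\big(X,\phi_\alpha(X),\phi_\beta(X)\big)=\big\langle P\phi_\alpha(X),\,YP\phi_\beta(X)\big\rangle=c\,\big\langle\xi,\;Y(1+aY)^{-1}(1+a'Y)^{-1}\xi\big\rangle.$$

If $a,a'\ge0$, then $y/((1+ay)(1+a'y))\le y$ on $I$. Indeed, the denominator is at least 1 for $y\ge0$ and lies in $(0,1]$ for $y\le0$. If $a,a'\le0$, the inequality reverses. The spectral theorem and the identity $\langle\xi,Y\xi\rangle=\mathbb E\xi^3$ finish the proof. □

**Lemma 2** *In a model consisting of one group, if all $m_v\ge0$, then $\kappa(\sigma_i,\sigma_j,\sigma_k)\le0$ for distinct $i,j,k$.*

*Proof* We use the Gaussian identity $e^{JS^2/2}\propto\int e^{-x^2/(2J)+xS}dx$ with $S=\sum_v\sigma_v$. It provides a variable $x$ with density proportional to $e^{-x^2/(2J)}\prod_v\cosh(x+h_v)$. Given $x$, the labels are independent with means $T_v=\tanh(x+h_v)$. Thus $m_v=\mathbb ET_v$ and $\kappa(\sigma_i,\sigma_j,\sigma_k)=\kappa(T_i,T_j,T_k)$.

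Keep the law of $x$ fixed, and let $h_0$ be the unique solution of $\mathbb E\tanh(x+h_0)=0$. The hypothesis says that $d_v=h_v-h_0\ge0$ for every $v$. The density $\rho$ of $y=x+h_0$ satisfies

$$D(y):=\log\frac{\rho(y)}{\rho(-y)}=\frac{2h_0y}{J}+\sum_v\log\frac{\cosh(y+d_v)}{\cosh(y-d_v)}.$$

We have $D(0)=0$, and for $y\ge0$,

$$D''(y)=\sum_v\big(\operatorname{sech}^2(y+d_v)-\operatorname{sech}^2(y-d_v)\big)\le0.$$

So there is $y_0\in[0,\infty]$ with $D\ge0$ on $(0,y_0)$ and $D\le0$ on $(y_0,\infty)$. Let $T=\tanh y$. Since $\mathbb ET=0$,

$$\kappa(T,T,T)=\int_0^\infty\big(\rho(y)-\rho(-y)\big)\tanh y\,\big(\tanh^2y-\tanh^2y_0\big)\,dy\le0.$$

Order the indices so that $d_i\le d_j,d_k$. We apply Lemma 1 three times.

1. Since $T=\phi_0(T)$ and $T_i=\phi_{\tanh d_i}(T)$, we get $\kappa(T,T,T_i)\le0$.
2. Since $T=\phi_{-\tanh d_i}(T_i)$, we get $\kappa(T_i,T,T)\ge c\,\kappa(T_i,T_i,T_i)$. Hence $\kappa(T_i,T_i,T_i)\le0$.
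3. Since $T_l=\phi_{\tanh(d_l-d_i)}(T_i)$ for $l=j,k$, we get $\kappa(T_i,T_j,T_k)\le0$. □

**Lemma 3** *The same conclusion holds for three ties with arbitrary nonnegative pairwise couplings and nonnegative means.*

*Proof* If all three fields are nonnegative, this is GHS. Otherwise assume $h_i<0$. Let $Z$ be the partition function and $Z_{\pm\pm}$ its parts with $\sigma_j,\sigma_k$ fixed. Let $C=\operatorname{Cov}(\sigma_j,\sigma_k)\ge0$. Summing over $\sigma_i$ gives

$$Z^2C=4(Z_{++}Z_{--}-Z_{+-}Z_{-+})=16\sinh(2J_{jk})\cosh(2h_i)+\text{a term free of }h_i.$$

Therefore

$$\kappa(\sigma_i,\sigma_j,\sigma_k)=\frac{\partial C}{\partial h_i}=\frac{32\sinh(2J_{jk})\sinh(2h_i)}{Z^2}-2m_iC\le0.\qquad□$$

*Proof of Theorem 1* We may assume that $i,j,k$ lie in one component, since otherwise $\kappa=0$. Labels are binary, so

$$\mathbb E[\sigma_v-m_v\mid\sigma_u]=\lambda_{uv}(\sigma_u-m_u),$$

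and $\lambda_{uv}\ge0$ by FKG. Form the tree that joins each block to the ties it contains, and take the median of $i,j,k$ in it.

If the median is a tie $c$, the three labels are independent given $\sigma_c$. This case includes repeated indices. It gives

$$\kappa(\sigma_i,\sigma_j,\sigma_k)=-2\lambda_{ci}\lambda_{cj}\lambda_{ck}\,m_c(1-m_c^2)\le0.\tag{3}$$

If the median is a block, the three paths enter it at distinct ties $i',j',k'$. Conditioning on the block gives

$$\kappa(\sigma_i,\sigma_j,\sigma_k)=\lambda_{i'i}\lambda_{j'j}\lambda_{k'k}\,\kappa(\sigma_{i'},\sigma_{j'},\sigma_{k'}).$$

Summing out the ties outside the block changes its fields, but not its couplings or means. If the block is complete, Lemma 2 applies. If it is a cycle, we also sum out the interiors of the three arcs. Each arc leaves a nonnegative coupling, because its $2\times2$ transfer matrices have positive determinants. Then Lemma 3 applies.

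The last step follows Bresler et al. (2019). Raising fields keeps all means nonnegative, so (2) is nonpositive at every $h'\ge h$. Integrating shows that $A\mapsto m_i(h+L\mathbf 1_A)$ is submodular for each $L\ge0$, and it is monotone by FKG. Let $L\to\infty$. □

Theorem 1 covers distributions that GHS cannot reach even with hidden variables. Take a star whose three leaves have mean zero and whose center has positive mean. By (3), the product of the leaves has negative expectation. With nonnegative fields, every product of labels has nonnegative expectation (Kelly and Sherman 1968). So this star is not a marginal of any attractive pairwise model with nonnegative fields.

## 4 Actively selecting ties

### 4.1 Beliefs on one side

**Theorem 2** *Take any attractive tie model and any LBP fixed point with $p_v\ge1/2$ for all $v$. For every tie $i$ and every $1\le t\le\infty$, the function $A\mapsto p_i^t(A)$ is monotone and submodular. Hence greedy selection attains at least 1−1/e of the maximum of $Q^t$.*

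*Proof* Let $t$ be finite. We unroll LBP into its computation tree (Weiss 2000). The root is a copy of $i$. To each copy of a tie at depth less than $t$, attach a copy of each of its groups except its parent group. The other members of these groups are fresh copies, one level deeper. A copy of $w$ at depth less than $t$ has field $h_w$. A copy at depth $t$ with parent group $F$ has field $x_{w\to F}/2$, evaluated at the fixed point.

The fixed-point messages, copied onto this tree in both directions, satisfy all its belief propagation equations. Belief propagation is exact on trees. Therefore *every* copy of $w$ has marginal $p_w\ge1/2$. The blocks of the tree are uniformly coupled cliques, so Theorem 1 applies to it.

Passing messages from the leaves upward shows that $p_i^t(A)$ is the marginal of the root when all copies of ties in $A$ are conditioned to be positive. Distinct ties have disjoint sets of copies. Monotonicity and submodularity in the set of copies thus imply the same properties in $A$. Both survive the limit $t\to\infty$. □

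### 4.2 Beliefs on both sides

Zhuang et al. alternate between a positive and a negative objective, and note that the combination has no approximation guarantee. Theorem 2 suggests a variant that has one.

Given any fixed point, let $V_+=\{v:p_v\ge1/2\}$ and $V_-=V\setminus V_+$. Freeze the messages sent by every group that meets both sets. For $A\subseteq V_+$, let $Q_+^t(A)$ be the resulting increase of beliefs on $V_+$. For $A\subseteq V_-$, set the selected labels to $-1$, and let $Q_-^t(A)$ be the resulting decrease of beliefs on $V_-$.

**Corollary 1** *For every attractive tie model, every fixed point and every $1\le t\le\infty$, the function*

$$\widehat Q^t(A)=Q_+^t(A\cap V_+)+Q_-^t(A\cap V_-)$$

*is monotone and submodular. Greedy selection attains at least 1−1/e of its maximum over all divisions of the budget. Also $Q_+^t(A)\le Q^t(A)$ for $A\subseteq V_+$.*

*Proof* Absorb the frozen messages into the fields. This gives separate models on $V_+$ and $V_-$, each at a fixed point with unchanged beliefs. Apply Theorem 2 to the first model, and to the second after reversing all signs. For the last claim, the frozen messages could only have increased after a positive selection, and the update is monotone. □

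The frozen messages can give the fields on $V_+$ either sign, so GHS itself would not prove this corollary.

A group message can be computed by dynamic programming over the number of positive members. For finite $t$, greedy selection therefore runs in time polynomial in $t$ and the input size, up to exponentially small rounding error.

## 5 Hardness results

An algorithm approximates within a factor $\rho\ge1$ if it returns a feasible set whose gain is at least the optimum divided by $\rho$. An LBP instance consists of rational factor tables and a fixed point.

### 5.1 Construction setup

We specify pairwise models through their beliefs, as in the reparameterization of Wainwright et al. (2003). Give each tie a distribution $\pi_v$ with $\pi_v(+)=p_v$. Give each edge a positive table $\pi_{uv}$ with these marginals and with $\pi_{uv}(+,+)=p_up_v+\gamma_{uv}$. We call $\gamma_{uv}>0$ its *covariance*. The model

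$$\mu\propto\prod_v\pi_v\prod_{uv}\frac{\pi_{uv}}{\pi_u\pi_v}$$

is attractive. For these tables, the uniform messages are a fixed point with beliefs $p_v$. Rewriting the model as (1) only shifts each message by a constant.

Let $r_{u\to v}$ be the increase of a log-odds message over its fixed-point value. Let $R_{u\to v}=\sum_{w\ne v}r_{w\to u}$, with $R_{u\to v}=\infty$ if $u$ is selected. The next message is proportional to $1+(e^{R_{u\to v}}-1)\,\pi_{uv}(\sigma_u=1\mid\sigma_v)$. The update is therefore

$$r_{u\to v}\leftarrow\log\frac{1+\gamma_{uv}\,g_u(R_{u\to v})/p_v}{1-\gamma_{uv}\,g_u(R_{u\to v})/(1-p_v)},\qquad g_u(R)=\frac{e^R-1}{1+p_u(e^R-1)}.\tag{4}$$

Here $0\le g_u\le g_u(\infty)=1/p_u$.

A *cell* is a complete graph on four ties, with pairwise factors. Its ties have belief $p=1/2-\delta$, and its edges have covariance $\tau pq$, where $q=1-p$ and $0<\tau<1$. Write $\psi(R)$ for the map (4) on a cell edge. Since $g(R)=R+\delta R^2+O(R^3)$,

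$$\psi(R)=\log\frac{1+\tau q\,g(R)}{1-\tau p\,g(R)}=\tau R+\tau(1-\tau)\delta R^2+O(R^3).\tag{5}$$

The *input* of a cell tie is the sum of the increases it receives from outside the cell. If the cell contains no selected tie, each internal value $R_{u\to v}$ equals the input of $u$ plus two values of $\psi$, taken at internal values of the previous round. Since $\psi$ is increasing, a bound $a$ on the inputs lets us compare all internal values with the iteration $R\leftarrow a+2\psi(R)$.

### 5.2 Loopy belief propagation

**Theorem 3** *Fix $\delta,\varepsilon>0$. For pairwise attractive models, the following tasks are NP-hard.*

*(a) Attaining $1-1/e+\varepsilon$ of the maximum of $Q^t$, when all beliefs equal $1/2$ and $t=O(\log n)$ is part of the input.*

*(b) Approximating the maximum of $Q^t$ within $n^{1-\varepsilon}$, when all beliefs are at least $1/2-\delta$, for $t=n^3$ or $t=\infty$. This remains hard if only ties in $V_+$ are selected and counted, with no messages frozen.*

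*Proof of (a)* It is NP-hard to attain $1-1/e+\varepsilon$ in maximum coverage (Feige 1998). Take an instance with at most $N$ sets, at most $N$ elements and budget $b\le N$, where $N$ is large.

Create a *seed* tie of belief 1/2 for each set. For each element create $N^2$ cells with $p=1/2$ and $\tau=3/4$. Join each seed to all ties in the cells of its elements, with covariance $\lambda=n^{-10}$. Put $\ell=\log(1/\lambda)$ and $t=\lceil4\ell\rceil$.

Here $2\psi(R)=4\operatorname{artanh}(\frac34\tanh\frac R2)$. On $R\ge0$ this map is bounded and strictly concave, with slope 3/2 at zero. It has a unique positive fixed point $R_*$, which attracts all positive values. Every input is $O(n\lambda)$. Consider a cell with no selected tie.

Suppose a selected seed covers its element. Then its inputs are at least $\lambda$ from the first round on. Since $2\psi(R)\ge1.4R$ near zero and $1.4^3>e$, its internal values exceed a positive constant after $3\ell+O(1)$ rounds. At round $t$ they therefore equal $R_*+o(1)$. The cell contributes $c_*+o(1)$ to the gain, for an absolute constant $c_*>0$.

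Suppose its element is not covered. An unselected seed receives $O(n\lambda)$ in total, so the cell's inputs are $O(n^2\lambda^2)$. Its internal values at round $t$ are

$$O\big(n^2\lambda^2(3/2)^{4\ell}\big)=O(n^2\lambda^{1/3})=o(1/n).$$

Seeds and cells with a selected tie contribute $O(N)$. Hence

$$Q^t(A)=(c_*+o(1))\,N^2\operatorname{cov}(A)+O(N),$$

where $\operatorname{cov}(A)$ counts the elements covered by the selected seeds. Approximation ratios thus transfer to maximum coverage up to $o(1)$. □

*Proof of (b)* We may assume that $\varepsilon<1$ and that $\delta\le1/4$ is rational. Constants may depend on both. Let $H$ be a cubic graph on $N$ vertices, with $N$ large, and let $1\le b\le N$. Deciding whether $H$ has an independent set of size $b$ is NP-complete (Garey and Johnson 1979). Put

$$K=N^{\lceil5/\varepsilon\rceil},\quad\eta=\frac1K,\quad\theta=\frac{\eta^2}{2\delta},\quad\omega=N^{-2},\quad S_0=2b+6\omega b-2\omega.$$

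The model has $n=N+8K$ ties and is built as follows.

- The vertices of $H$ are seeds of belief 1/2. The edges of $H$ have covariance $\omega/4$.
- There are $K$ cells with $p=1/2-\delta$ and $\tau=(1-\eta)/2$.
- Each cell tie has a pendant leaf of belief 1/2, attached with covariance 1/16. An unselected leaf sends increase zero.
- Every seed is joined to every cell tie with covariance $pq\theta/S_0$.

*Inputs.* Let $|A|\le b$. Let $A_H$ be its set of seeds, and let $e(A_H)$ count the edges inside $A_H$. In every round, the cells send each seed a total of $O(K\theta)=O(\omega^2)$.

Along an edge of $H$, a selected seed sends $2\omega+O(\omega^3)$. An unselected seed receives $O(\omega)$ and so sends $O(\omega^2)$. After the first round, an unselected seed with $d$ selected neighbors in $H$ therefore has $g=2\omega d+O(\omega^2)$ on each edge to a cell. A selected seed has $g=2$.

By (4), from the second round on, each cell tie receives from the seeds

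$$a=\frac{\theta}{S_0}\Big(2|A_H|+2\omega\big(3|A_H|-2e(A_H)\big)+O(N\omega^2)\Big).$$

Earlier values are no larger. Put $\zeta=\theta\omega/S_0$. Since $N\omega^2=o(\omega)$, we have $a\ge\theta+\zeta$ if $A_H$ is an independent set of size $b$, and $a\le\theta-\zeta$ otherwise. Note that $\zeta=\Omega(\eta^2N^{-3})$, so $\eta^3=o(\zeta)$.

*The threshold.* By (5),

$$2\psi(R)-R=-\eta R+\frac\delta2R^2+O(R^3+\eta^2R^2).\tag{6}$$

The quadratic part has minimum $-\theta$, attained at $R=\eta/\delta$.

Suppose that $A_H$ is not an independent set of size $b$. Then $a+2\psi(\eta/\delta)\le\eta/\delta$. In a cell with no selected tie or leaf, all internal values stay at most $\eta/\delta$ forever. That cell and its leaves gain $O(\eta)$. For every $t$,

$$Q^t(A)\le N+8b+O(K\eta)=O(N).$$

Suppose instead that $A$ is an independent set of $b$ seeds. Choose a constant $R_0>0$ such that the error in (6) is at most $\delta R^2/4$ on $[0,R_0]$. Then (6) is nonnegative on $[4\eta/\delta,R_0]$, and at least $-\theta-O(\eta^3)$ on $[0,4\eta/\delta]$.

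It follows that the least internal value grows by at least $\zeta/2$ per round until it passes $R_0$. This takes $O(K^2N^3)\le n^3$ rounds. From then on every leaf has gained a positive constant, so the leaves alone gain $\Omega(K)$.

The ratio of the two bounds is $\Omega(K/N)$, which exceeds $n^{1-\varepsilon}$. An $n^{1-\varepsilon}$-approximation must therefore return an independent set of size $b$ whenever one exists. Seeds and leaves lie in $V_+$, so the same bounds prove the restricted statement. □

### 5.3 Exact inference

The cells above are tuned to the behavior of LBP. A different construction shows that hardness below one half also occurs for the true marginals.

**Theorem 4** *Fix $\delta,\varepsilon>0$. For attractive models in which all marginals $\mu(\sigma_v=1)$ are at least $1/2-\delta$, it is NP-hard to approximate the maximum of $Q$ within $n^{1/2-\varepsilon}$.*

*Proof* Take $\delta\le1/4$ and $H,N,b$ as above. The seeds form $D=N^4$ disjoint copies of $H$, with $s=N^5$ vertices and edge set $E$. Put $J=N^{-3}$, and let the budget be $B=Db$.

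Add $K=N^c$ *bulk* ties with average label $M$, where $c>40$ is a large constant. Let $\beta=\operatorname{artanh}(\delta)/\delta$. The log-weight of a configuration is

$$\frac{\beta K}{2}M^2+J\sum_{uv\in E}\sigma_u\sigma_v+\frac{M+\delta}{2\delta}\Big(s\sum_{v\text{ seed}}\sigma_v-\Lambda\Big),\tag{7}$$

where $\Lambda=s^2+J|E|-(s-B)\log2-N/2$. All couplings are nonnegative. Rounding the parameters to polynomially many bits does not affect the estimates below.

The first term alone defines a Curie–Weiss model. By Stirling's formula, the probability of a value $M$ is at most $\operatorname{poly}(K)\,e^{-KI(M)}$. The rate function $I$ vanishes only at $\pm\delta$ and has positive second derivative there. So $M$ lies outside the two windows $|M\mp\delta|\le s^2/\sqrt K$ with probability $e^{-\Omega(s^4)}$. The two windows are equally likely.

The other terms of (7) are $O(s^2)$ in size and $O(s^2)$-Lipschitz in $M$. Inside a window, replacing $M$ by $\pm\delta$ changes them by $o(1)$.

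Select a set $A$ of $a$ seeds and $k$ bulk ties, with $a+k\le B$. Given $M$ in a window, the $k$ bulk ties are all positive with probability $(1+o(1))((1\pm\delta)/2)^k\ge e^{-O(s)}$. Thus the two windows still carry all but $e^{-\Omega(s^4)}$ of the conditioned model.

Let $Z_\pm$ be the partition function of the unselected seeds at $M=\pm\delta$, using the last two terms of (7). Let $e(A)$ count the edges of $E$ between selected seeds. At $+\delta$, the all-positive configuration dominates up to a constant factor. At $-\delta$, we expand to first order in $J$ in each copy of $H$, with total error $O(DJ^2N^2)=O(1)$. This gives

$$\log Z_+=(s-B)\log2+\frac N2+O(1),\qquad\log Z_-=(s-a)\log2+J\,e(A)+O(1).$$

The log-odds of the positive window against the negative one is therefore

$$L(A)=\frac N2-(B-a)\log2-J\,e(A)+k\log\frac{1+\delta}{1-\delta}+O(1).$$

For $A=\emptyset$, the negative window dominates. Bulk marginals are then $(1-\delta)/2+o(1)$ and seed marginals are $1/2+o(1)$. All of them exceed $1/2-\delta$.

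If $H$ has an independent set of size $b$, select it in every copy. Then $L(A)=N/2+O(1)$, and $Q(A)=\Omega(K)$.

Conversely, suppose that in each copy the number of selected seeds minus the number of edges between them is less than $b$. Summing over the copies gives $e(A)\ge D-(B-a)$. Since $k\le B-a$ and $JD=N$,

$$L(A)\le-\frac N2-(B-a)\Big(\log2-J-\log\frac53\Big)+O(1)\le-\frac N2+O(1).$$

The negative window still dominates, so $Q(A)=O(s^2\sqrt K)$.

For large $c$, the ratio $\Omega(\sqrt K/s^2)$ exceeds $n^{1/2-\varepsilon}$. When $H$ has an independent set of size $b$, an approximate solution must therefore violate the supposition in some copy. Deleting one endpoint of each edge between selected seeds in that copy leaves an independent set of size at least $b$. □

## 6 Related work

**Influence maximization** Kempe et al. (2003) establish the greedy guarantee for standard diffusion models, and polynomial inapproximability for general threshold models. Lynn and Lee (2018) and Bresler et al. (2019) derive submodularity in equilibrium from GHS, assuming nonnegative fields. Chen and Mossel (2024) allow arbitrary fields and locate a computational threshold in the coupling strength, for bounded degree and constant budget. Our threshold concerns the beliefs, with no bound on couplings, degrees or budget.

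The closest earlier result is that of Lynn and Lee (2016). For the naive mean-field approximation, they show that a stable nonnegative steady state makes the magnetization concave in added fields. Their hypothesis is thus also on the state rather than the fields. Theorems 1 and 2 treat exact marginals and LBP, and need no stability assumption. Theorem 3 shows that the hypothesis cannot be relaxed for LBP.

**Belief propagation** Dembo and Montanari (2010) and Koehler (2019) exploit concavity of LBP under nonnegative fields. Sudderth et al. (2007) consider fixed points whose beliefs all lie on one side of 1/2, and show that these give lower bounds on the partition function. They use the signs of central moments of a binary variable, the same elementary fact that underlies (3).

**Correlation inequalities** Ding et al. (2023) allow fields of both signs and show that boundary influence is largest at zero field. Abdelghani et al. (2026) and Ho (2026) extend that inequality to other single-site measures. These results compare a model with its zero-field version, whereas submodularity requires comparing two nonzero fields. Lemma 1 is a mixed-moment relative of the theorem of van Zwet (1964) that increasing convex maps increase skewness.

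## 7 Conclusion

For LBP resumed from a fixed point of an attractive binary model, belief one half separates a tight 1−1/e guarantee from polynomial inapproximability. This supports the way BMS divides the ties. It also shows that restricting the selected and counted ties is not enough, because the ties that relay a label matter too. Our guarantees concern belief gain under the expected answers, and not classification accuracy.

For exact inference the answer is incomplete. Theorem 4 rules out every threshold below one half, but Theorem 1 proves sufficiency only when the blocks are cycles or uniformly coupled cliques. We do not know whether nonnegative means imply the GHS inequality on every graph.

## References

Abdelghani O, Bauerschmidt R, Bodineau T, Dagallier B (2026) The Ding–Song–Sun inequality for a class of even ferromagnets. arXiv:2609.08980

Bresler G, Koehler F, Moitra A (2019) Learning restricted Boltzmann machines via influence maximization. In: STOC. Preprint with Mossel E, arXiv:1805.10262

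Chen Z, Mossel E (2024) Influence maximization in Ising models. In: ITCS. arXiv:2309.05206

Dembo A, Montanari A (2010) Ising models on locally tree-like graphs. Ann Appl Probab 20:565–592

Ding J, Song J, Sun R (2023) A new correlation inequality for Ising models with external fields. Probab Theory Relat Fields 186:477–492

Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45:634–652

Fortuin CM, Kasteleyn PW, Ginibre J (1971) Correlation inequalities on some partially ordered sets. Commun Math Phys 22:89–103

Garey MR, Johnson DS (1979) Computers and intractability. Freeman, San Francisco

Griffiths RB, Hurst CA, Sherman S (1970) Concavity of magnetization of an Ising ferromagnet in a positive external field. J Math Phys 11:790–795

Ho F-H (2026) The Ding–Song–Sun inequality via a maximum principle. arXiv:2609.10528

Kelly DG, Sherman S (1968) General Griffiths' inequalities on correlations in Ising ferromagnets. J Math Phys 9:466–484

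Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. In: KDD, pp 137–146

Koehler F (2019) Fast convergence of belief propagation to global optima: beyond correlation decay. In: NeurIPS. arXiv:1905.09992

Lynn CW, Lee DD (2016) Maximizing influence in an Ising network: a mean-field optimal solution. In: NIPS. arXiv:1608.06850

Lynn CW, Lee DD (2018) Maximizing activity in Ising networks via the TAP approximation. In: AAAI. arXiv:1803.00110

Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions I. Math Program 14:265–294

Sudderth EB, Wainwright MJ, Willsky AS (2007) Loop series and Bethe variational bounds in attractive graphical models. In: NIPS

van Zwet WR (1964) Convex transformations of random variables. Mathematisch Centrum, Amsterdam

Wainwright MJ, Jaakkola TS, Willsky AS (2003) Tree-based reparameterization framework for analysis of sum-product and related algorithms. IEEE Trans Inf Theory 49:1120–1146

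Weiss Y (2000) Correctness of local probability propagation in graphical models with loops. Neural Comput 12:1–41

Zhuang H, Tang J, Tang W, Lou T, Chin A, Wang X (2012) Actively learning to infer social ties. Data Min Knowl Discov 25:270–297
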